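\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\IC}{\mathsf{IC}}
\newcommand{\GapMAJ}{\mathsf{GapMAJ}}
\newcommand{\OR}{\mathsf{OR}}
\newcommand{\DISJ}{\mathsf{DISJ}}
\newcommand{\Cross}{\mathsf{Cross}}
\newcommand{\Lin}{\mathsf{Lin}}
\newcommand{\Rem}{\mathsf{Rem}}
\newcommand{\Obs}{\Phi_{\mathrm{obs}}}
\newcommand{\one}{\mathbf{1}}

\title{A Multiparty Gap-Majority Lemma for\\ Sparsely Planted Inputs}
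\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sawettamalya and Yu showed that, for two players, the gap-majority of $n$ copies of a function costs $n$ times the information of one copy, up to an additive loss per copy. Their argument and its later refinements are specific to two players.

We prove a gap-majority lemma for any number $k$ of number-in-hand players. It applies to planted inputs, in which each coordinate is drawn from one product distribution or, with small probability, from a second one with bounded likelihood ratios. The lemma preserves rounds and has no additive loss. For disjointness inputs, its sparsity requirement is necessary up to a constant factor.

We give two applications. First, the gap-majority of $n$ instances of $k$-player promise disjointness needs $\Theta(nt)$ bits, for sets of average size $t\ge Ck$ in a polynomially large universe. The usual direct-sum argument gives $\Omega(\sqrt n\,t)$. Second, for integers $q\ge4$ and $CN^{-1/2}\le\varepsilon\le1/C$, a constant-pass $(1\pm\varepsilon)$-approximation of the frequency moment $F_q$ of a \emph{random-order} stream over $[N]$ needs space $\Omega(N/(\varepsilon^2N)^{(2+1/(q-2))/q})$. The known upper bound is $\widetilde O(N/(\varepsilon^2N)^{2/q})$.
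\end{abstract}

\section{Introduction}

A composition theorem relates the cost of $g\circ f^n$ to the cost of $f$. For lower bounds on approximation, the natural outer function is gap-majority,
\[
\GapMAJ_n(v_1,\dots,v_n):=\begin{cases}+1&\text{if }\sum_i v_i\ge0.01\sqrt n,\\-1&\text{if }\sum_i v_i\le-0.01\sqrt n,\end{cases}
\]
because it turns the hardness of detecting an object into the hardness of counting such objects. For two players and a balanced $f$ that needs $I$ bits of information, the following is known.
\begin{enumerate}
\item $\GapMAJ_n\circ f^n$ needs $n\cdot(I-O(1))$ bits of information \cite{SY26}.
\item The same bound holds with the number of rounds preserved \cite{Saw26,Wang26}.
\end{enumerate}

Many streaming lower bounds need more than two players. Those for large frequency moments, for example, rest on $k$-player disjointness, where one element may be planted in all $k$ sets \cite{BJKS04,Gro09,Jay09}. The two-player proofs do not reach this problem. They reveal one player's input on every other coordinate, which removes the correlation between two players but not among three. Merging the players into two teams also fails, since each team can then find the planted element alone.

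We prove a gap-majority lemma for inputs of this kind. Let $\nu=\nu^1\otimes\dots\otimes\nu^k$ and $\mu=\mu^1\otimes\dots\otimes\mu^k$ be distributions on a finite set $\mathcal X^1\times\dots\times\mathcal X^k$, where $\nu$ has full support. Put
\[
L^j(x):=\frac{\mu^j(x)}{\nu^j(x)},\qquad
\kappa_j:=\Big(\max_x\sqrt{L^j(x)}-\min_x\sqrt{L^j(x)}\Big)^2,\qquad
\kappa:=\sum_{j=1}^k\kappa_j .
\]
A \emph{planted input} with $N$ coordinates and density $p$ has independent labels $Z_i\sim\mathrm{Bernoulli}(p)$. Coordinate $X_i=(X_i^1,\dots,X_i^k)$ is drawn from $\mu$ if $Z_i=1$ and from $\nu$ otherwise. Player $j$ sees only $X^j=(X^j_1,\dots,X^j_N)$.

For the composed problem, take $n$ groups of $m$ coordinates and $p=1-2^{-1/m}$. The value $\OR_m$ of a group is $+1$ if one of its labels is $1$, and $-1$ otherwise. Our choice of $p$ makes this value unbiased.

\begin{theorem}[Multiparty gap-majority lemma]\label{thm:main}
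There is an absolute constant $C$ such that the following holds for all $k,\nu,\mu$ as above, all $n\ge C$ and all $m\ge C(1+\kappa)$. Let $\pi$ be an $r$-round protocol that computes $\GapMAJ_n\circ\OR_m^n$ of the labels with probability $0.99$. Then some $r$-round protocol $\eta$ tells one sample of $\mu$ from one sample of $\nu$ with probability $0.55$ under the uniform prior, and
\[
\IC_\nu(\eta)\le1.03\cdot\frac{\IC(\pi)}{nm}.
\]
\end{theorem}

Here $\IC$ is external information cost. The theorem follows from a statement about the count $S:=\sum_iZ_i$, whose prior variance is about $pN$. Let $\Obs(\pi)$ be the expected variance of $S$ given the transcript and the public coins. Let $\adv(\eta)$ be the total variation distance between an observer's views of $\eta$ under $\mu$ and under $\nu$.

\begin{theorem}[From counting to detection]\label{thm:var}
Let $0<\gamma\le1/4$ and $0<p\le10^{-6}\gamma^4/(1+\kappa)$. For every $r$-round protocol $\pi$ on a planted input with $N$ coordinates and density $p$, there is an $r$-round protocol $\eta$ on one coordinate with
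\[
\IC_\nu(\eta)\le\frac{\IC(\pi)}{(1-2\gamma)N}
\qquad\text{and}\qquad
\adv(\eta)\ge1-\frac{\Obs(\pi)}{pN}-\gamma .
\]
\end{theorem}

Thus a protocol that explains a $\delta$ fraction of the variance of the count detects a single planted coordinate with advantage almost $\delta$. None of the constants depends on $k$.

\subsection{Applications}

In $\DISJ_{k,m}$, each of $k\ge2$ players holds a subset of $[m]$. Every element is promised to lie in at most one set or in all of them. The value is $+1$ if some element lies in all the sets, and $-1$ otherwise. There may be several such elements.

\begin{corollary}\label{cor:disj}
There is an absolute constant $C$ such that the following holds for $n\ge C$, $t\ge Ck$ and $m\ge Cnk^2t^2$. On inputs where each player holds at most $nt$ elements in total, the public-coin blackboard complexity of $\GapMAJ_n\circ\DISJ_{k,m}^n$ is $\Theta(nt)$.
\end{corollary}

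Our inputs can treat all players symmetrically, so they also model streams in random order. For a stream in which item $i\in[N]$ occurs $f_i$ times, let $F_q:=\sum_if_i^q$.

\begin{corollary}\label{cor:stream}
Fix an integer $c\ge1$ and a real $q>c+1+1/c$. There is a constant $C$ such that the following holds for $CN^{-1/2}\le\varepsilon\le1/C$. Suppose an $r$-pass algorithm with $s$ bits of memory approximates $F_q$ within a factor $1\pm\varepsilon$ with probability $0.99$, on insertion-only streams of length $O(N)$ over $[N]$ given in uniformly random order (the same order in each pass). Then
\[
r\cdot(s+\log N)=\Omega\left(\frac{N}{(\varepsilon^2N)^{(2+1/c)/q}}\right).
\]
\end{corollary}

For an integer $q\ge4$ we may take $c=q-2$. Woodruff and Zhou \cite{WZ21} give a one-pass algorithm with space $\widetilde O(N/(\varepsilon^2N)^{2/q})$. The earlier lower bounds that we know of are $\widetilde\Omega(N/(\varepsilon N)^{2/q})$, obtained by planting a single frequent item \cite{LZ23,BGL24}, and bounds of order at most $\varepsilon^{-2}$ from Gap-Hamming. Corollary~\ref{cor:stream} is polynomially stronger than both when $\varepsilon=N^{-a}$ with $\frac1{2c+2}<a<\frac12$. For $q=10$ and $\varepsilon=N^{-1/4}$, it raises the exponent of $N$ from $0.85$ to more than $0.893$, and the upper bound has exponent $0.9$.

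\subsection{Related work and scope}

The closest multiparty result is that of Woodruff and Zhang \cite{WZ12}. They compose a gap threshold with a gadget in which each half of the players independently does or does not receive the special element. The two independent bits allow an argument based on Gap-Hamming \cite{CR12}, and this yields nearly tight bounds for $F_q$ in adversarial order. An element held by exactly half of the players violates the disjointness promise, and it is atypical in a random order. Our lemma needs no such elements.

The cost of detecting one planted coordinate is well understood \cite{Jay09,BGM16}. We use those arguments only for the single-copy problem. Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS19} gave an information-theoretic proof for Gap-Hamming through correlation estimation, again for two players.

Theorem~\ref{thm:main} does not contain the two-player lemmas, which allow arbitrary input distributions. We do not prove a lemma for arbitrary $k$-player distributions, a setting that includes number-on-forehead communication.

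\section{Preliminaries}

\paragraph{Notation.} Subscripts index coordinates and superscripts index players. Information is measured in nats. The squared Hellinger distance is $h^2(P,Q):=1-\sum_x\sqrt{P(x)Q(x)}$. We use the standard bounds $\mathrm{TV}^2\le2h^2\le\KL\le\chi^2$. We write $\lambda:=pN$.

\paragraph{Communication protocols.} The players write bits on a blackboard, using private coins and public coins $R$. For each value of $R$ the protocol is a finite binary tree. A round is one message by one player. The transcript is $M$, and the answer is a function of $(M,R)$. A protocol computes a partial function with probability $0.99$ if the event that the promise holds and the answer is wrong has probability at most $0.01$.

\paragraph{Information cost.} We put $\IC(\pi):=I(M:X\mid R)$, measured on the planted input. It is at most the worst-case number of bits written. For a protocol $\eta$ on one coordinate, $\IC_\nu(\eta)$ is the same quantity with the input drawn from $\nu$.

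\begin{proposition}[Rectangle property; see \cite{BJKS04}]\label{prop:rect}
For fixed $R$ there are functions $\beta_j\ge0$ with $\Pr[M=\omega\mid X=x]=\prod_j\beta_j(\omega,x^j)$. In particular, if the players' inputs are independent, then they remain independent given $M$.
\end{proposition}

\paragraph{Smoothed protocols.} Call a protocol \emph{smooth} if all the $\beta_j$ are positive. Flipping each written bit with a small probability makes any protocol smooth. Conditional variances and total variation distances are continuous in that probability, so an inequality between them may be proved for smooth protocols only.

\medskip
The parameter $\kappa_j$ enters through the following lemma.

\begin{lemma}\label{lem:kappa}
For all distributions $Q,Q'$ on $\mathcal X^j$,
\[
\Var_Q[L^j]\le\kappa_j\,\E_Q[L^j]
\qquad\text{and}\qquad
\Big(\sqrt{\E_Q[L^j]}-\sqrt{\E_{Q'}[L^j]}\Big)^2\le\kappa_j\min\{1,3h^2(Q,Q')\}.
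\]
Moreover, $\KL(\mu\|\nu)\le\kappa$.
\end{lemma}

\begin{proof}
Let $L=L^j$ have minimum $L_-$ and maximum $L_+$, and let $\ell=\E_Q[L]$. From $\E_Q[(L_+-L)(L-L_-)]\ge0$ we get
\[
\Var_Q[L]\le(L_++L_-)\ell-\ell^2-L_+L_-\le\big(L_++L_--2\sqrt{L_+L_-}\big)\ell=\kappa_j\ell .
\]
The case $Q=\nu^j$ gives $\KL(\mu^j\|\nu^j)\le\kappa_j$, and hence the last statement.

In the second inequality, the bound $\kappa_j$ holds because both means lie in $[L_-,L_+]$. For the other bound, assume by continuity that $Q$ and $Q'$ have full support. Join the unit vectors $\sqrt Q$ and $\sqrt{Q'}$ by a unit-speed great-circle arc $\psi$. Its length $\theta\le\pi/2$ satisfies $\theta^2\le3(1-\cos\theta)=3h^2(Q,Q')$. Let $\ell=\langle\psi,L\psi\rangle$ along the arc. As $\psi'\perp\psi$, the derivative of $\sqrt\ell$ is $\langle\psi',(L-\ell)\psi\rangle/\sqrt\ell$. Its absolute value is at most $(\Var_{\psi^2}[L]/\ell)^{1/2}\le\sqrt{\kappa_j}$.
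\end{proof}

\section{Overview}\label{sec:overview}

Like \cite{BGW20,SY26,Saw26}, we measure progress by the observer's variance,
\[
\Obs(\pi)=\E\,\Var[S\mid M,R].
\]
The first step is routine: a successful protocol lowers this variance by a constant factor.

\begin{lemma}\label{lem:lowvar}
Let $p\le0.001$ and let $\lambda$ exceed a large absolute constant. Then $\Obs(\pi)\le0.87\lambda$ in each of the following cases.
\begin{enumerate}
\item $N=nm$, $p=1-2^{-1/m}$, and $\pi$ computes $\GapMAJ_n\circ\OR_m^n$ with probability $0.99$.
\item $\pi$ outputs $\widehat S$ such that $|\widehat S-S|\le0.01\sqrt\lambda$ with probability $0.98$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $O\in\{\pm1\}$ is a function of $(M,R)$, then $\Obs(\pi)\le\lambda-(\E[O(S-\lambda)])^2$ by Cauchy--Schwarz. So it suffices to find $O$ with $\E[O(S-\lambda)]\ge0.37\sqrt\lambda$. For any sign $O^*$,
\[
\E[O(S-\lambda)]\ge\E[O^*(S-\lambda)]-2\sqrt{\lambda\Pr[O\ne O^*]}.
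\]
The numerical estimates below follow from the central limit theorem.

In the first case, let $V_1,\dots,V_n$ be the values of the groups, $O^*$ the sign of their sum, and $O$ the answer. Then $\Pr[O\ne O^*]\le0.02$. Also $\E[S-\lambda\mid V]=pm\sum_gV_g$ and $pm\ge0.69$. Hence $\E[O^*(S-\lambda)]\ge0.79\,pm\sqrt n\ge0.655\sqrt\lambda$, which is enough.

In the second case, let $O$ and $O^*$ be the signs of $\widehat S-\lambda$ and $S-\lambda$. Then $\Pr[O\ne O^*]\le0.03$ and $\E|S-\lambda|\ge0.79\sqrt\lambda$, which is again enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $p\le1/m$, Theorem~\ref{thm:var} applies with $\gamma=0.01$. By Lemma~\ref{lem:lowvar}, $\adv(\eta)\ge0.12$. The likelihood-ratio test on the observer's view then succeeds with probability at least $0.56$.
\end{proof}

\paragraph{Setting up the proof of Theorem~\ref{thm:var}.} For $\tau\in[0,\gamma]$, put $p_0:=1-p-\tau$, so that $p_0\ge1-2\gamma\ge1/2$. We generate the input in two stages. Each coordinate first receives an independent \emph{state} $\sigma_i$, and then a value:
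\begin{itemize}
\item with probability $p$ it is \emph{planted}: $\sigma_i=1$ and $X_i\sim\mu$;
\item with probability $p_0$ it is \emph{hidden}: $\sigma_i=0$ and $X_i\sim\nu$;
\item for each tuple $x$, with probability $\tau\nu(x)$ it is \emph{exposed}: $\sigma_i=x$ and $X_i=x$.
\end{itemize}
With $Z_i=\one[\sigma_i=1]$, the law of $(Z,X,M,R)$ is the required one for every $\tau$. Given $\sigma$, all the $X_i^j$ are independent. Figure~\ref{fig:eta} defines $\eta$, which has the same rounds as $\pi$.

\begin{figure}[H]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
\begin{center}\textbf{The protocol $\eta$ on input $(X'^1,\dots,X'^k)$}\end{center}
\begin{enumerate}
\item Publicly draw uniform $\tau\in[0,\gamma]$ and $i\in[N]$, and then the states $\sigma_{-i}$.
\item Player $j$ sets $X_i^j:=X'^j$ and privately samples the other entries of $X^j$ from their states.
\item The players run $\pi$ on $X$.
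\end{enumerate}
\end{minipage}}
\caption{Embedding one coordinate. Inputs from $\nu$ and $\mu$ correspond to $\sigma_i=0$ and $\sigma_i=1$.}
\label{fig:eta}
\end{figure}

If $\adv(\eta)$ is small, then each label is uncertain given the transcript and the other states. This alone says little about $S$, because correlations of size $-1/N$ between labels can cancel the variance of their sum.

We rule out such cancellation with the rectangle property, which makes the interaction of two labels a product of $k$ factors. The linear terms of this product are covariances within one player's input, so they cannot all be very negative. The remaining terms are quadratic. We charge them to what is learned about one label when another coordinate is exposed, and this charge telescopes in $\tau$.

Section~\ref{sec:var} bounds the advantage, and Section~\ref{sec:info} bounds the information cost.

\section{Decomposition of Variances}\label{sec:var}

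We prove that $\Obs(\pi)\ge pN(1-\adv(\eta)-\gamma)$. Both sides are averages over $R$, so we fix $R$. We also assume that $\pi$ is smooth. Put $A:=16/\gamma^2$, and fix $\tau$ until the last step.

\subsection{A test variable}

By Proposition~\ref{prop:rect}, $\Pr[M=\omega\mid\sigma]=\prod_j\bar\beta_j(\omega,\sigma)$, where $\bar\beta_j(\omega,\sigma):=\E[\beta_j(\omega,X^j)\mid\sigma]$. Define the following functions of $(M,\sigma_{-i})$:
\[
\ell_i^j:=\frac{\bar\beta_j(M,\sigma_{-i},\sigma_i=1)}{\bar\beta_j(M,\sigma_{-i},\sigma_i=0)},\qquad
\ell_i:=\prod_j\ell_i^j,\qquad
u_i:=\min\{1,\ \ell_i,\ A\ell_i^1,\dots,A\ell_i^k\}.
\]
Given $(M,\sigma_{-i})$, the odds of $\sigma_i=1$ against $\sigma_i=0$ are $p\ell_i:p_0$. Therefore
\[
g_i:=\one[\sigma_i=1]\,\frac{u_i}{\ell_i}-\one[\sigma_i=0]\,\frac p{p_0}\,u_i
\]
satisfies $\E[g_i\mid M,\sigma_{-i}]=0$. Let $\bar u:=\frac1N\sum_i\E[u_i\mid\sigma_i=0]$.

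\begin{claim}\label{clm:test}
$\Obs(\pi)\ge pN\bar u-2p^2N-\sum_{i\ne i'}\E[g_ig_{i'}]$.
\end{claim}

\begin{proof}
Let $g=\sum_ig_i$. Since $\E[g\mid M]=0$, expanding $\E[(S-\E[S\mid M]-g)^2]\ge0$ gives
\[
\Obs(\pi)\ge2\E[gS]-\E[g^2].
\]
The variable $S-Z_i$ is a function of $\sigma_{-i}$, and $\ell_i$ is the likelihood ratio of $(M,\sigma_{-i})$ between $\sigma_i=1$ and $\sigma_i=0$. Hence $\E[g_iS]=\E[g_iZ_i]=p\,\E[u_i\mid\sigma_i=0]$. In the same way,
\[
\E[g_i^2]=p\,\E[u_i^2/\ell_i\mid\sigma_i=0]+\frac{p^2}{p_0}\E[u_i^2\mid\sigma_i=0]\le p\,\E[u_i\mid\sigma_i=0]+2p^2 .
\]
Summing over $i$ proves the claim.
\end{proof}

\begin{claim}\label{clm:ubar}
$\E_\tau[\bar u]\ge1-\adv(\eta)-\gamma/2$.
\end{claim}

\begin{proof}
The average of $\E[\min\{1,\ell_i\}\mid\sigma_i=0]$ over $i$ and $\tau$ is exactly $1-\adv(\eta)$. If $u_i<\min\{1,\ell_i\}$, then $\prod_{j\ne j_0}\ell_i^j>A$ for some $j_0$. By the AM--GM inequality,
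\[
\prod_j\frac{1+\ell_i^j}2\ge\frac12\prod_{j\ne j_0}\sqrt{\ell_i^j}>\frac{\sqrt A}2 .
\]
The left side is the likelihood ratio of $(M,\sigma_{-i})$ between $X_i\sim\bigotimes_j\frac{\nu^j+\mu^j}2$ and $X_i\sim\nu$. It therefore has mean $1$ given $\sigma_i=0$. By Markov's inequality, the event has conditional probability at most $2/\sqrt A=\gamma/2$.
\end{proof}

\subsection{The interaction of two coordinates}

Fix $i\ne i'$, a transcript $\omega$, and the states of all other coordinates. Let $a_j,b_j,c_j,d_j$ be the values of $\bar\beta_j(\omega,\sigma)$ at
\[
(\sigma_i,\sigma_{i'})=(0,0),\ (1,0),\ (0,1),\ (1,1),
\]
and let $a,b,c,d$ be their products over $j$. Put
\[
G_j:=\frac{a_jd_j}{b_jc_j},\qquad G:=\prod_jG_j .
\]
Changing $\sigma_{i'}$ from $0$ to $1$ multiplies $\ell_i^j$ by $G_j$, and the same holds with $i$ and $i'$ exchanged.

Let $u,\tilde u$ be the values of $u_i$ at $\sigma_{i'}=0,1$. Let $u',\tilde u'$ be the values of $u_{i'}$ at $\sigma_i=0,1$. The corresponding values of $u_i/\ell_i$ and $u_{i'}/\ell_{i'}$ are
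\[
w=\frac{ua}b,\qquad\tilde w=\frac{\tilde uc}d,\qquad w'=\frac{u'a}c,\qquad\tilde w'=\frac{\tilde u'b}d .
\]
All eight numbers lie in $(0,1]$. For a quantity $Y$ defined from this data, let $\langle Y\rangle_{ii'}$ be its sum over $\omega$, averaged over the states of the other coordinates.

The product $g_ig_{i'}$ vanishes if either coordinate is exposed. Adding the four other cases gives $\E[g_ig_{i'}]=p^2\langle\Cross\rangle_{ii'}$, where
\begin{align}
\Cross&:=auu'-bw\tilde u'-cw'\tilde u+d\tilde w\tilde w'\label{eq:cross1}\\
&\phantom{:}=auu'\Big[1-G+G\Big(1-\frac{\tilde w}w\Big)\Big(1-\frac{\tilde w'}{w'}\Big)\Big].\label{eq:cross2}
\end{align}
The second form uses $b\tilde u'=d\tilde w'$, $c\tilde u=d\tilde w$ and $dww'=G\,auu'$. We split off the linear terms by writing
\[
\Cross=\Rem-\Lin,\qquad\text{where}\quad\Lin:=auu'\sum_j(G_j-1).
\]

\begin{claim}\label{clm:lin}
$\sum_{i\ne i'}\langle\Lin\rangle_{ii'}\ge-4A\kappa N$.
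\end{claim}

\begin{proof}
Fix $j$ and condition on $(M,\sigma)$. For each hidden $i$, let $\varphi_i:=u_iL^j(X_i^j)/\ell_i^j$. For distinct hidden $i,i'$, Bayes' rule shows that $L^j(X_i^j)$, $L^j(X_{i'}^j)$ and their product have conditional means $b_j/a_j$, $c_j/a_j$ and $d_j/a_j$. Thus
\[
\Cov[\varphi_i,\varphi_{i'}]=uu'(G_j-1).
\]
By Lemma~\ref{lem:kappa}, $\Var[\varphi_i]\le u_i^2\kappa_j/\ell_i^j\le A\kappa_j$. The variance of $\sum_i\varphi_i$ is nonnegative, so the covariances of distinct hidden coordinates sum to at least $-A\kappa_jN$. The expectation of that sum over $(M,\sigma)$ is $p_0^2\sum_{i\ne i'}\langle auu'(G_j-1)\rangle_{ii'}$. Now sum over $j$ and use $p_0\ge1/2$.
\end{proof}

To bound $\Rem$, let $Q_z=\bigotimes_jQ_z^j$, for $z\in\{0,1\}$, be the law of $X_{i'}$ given $M=\omega$, the other states, $\sigma_{i'}=0$ and $\sigma_i=z$. It is a product by Proposition~\ref{prop:rect}. Define
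\[
H:=\sum_jh^2(Q_0^j,Q_1^j),\qquad\Lambda:=\max\{2,\ln(b/a)\},\qquad W:=b/\Lambda^2 .
\]
The quantity $H$ measures how much the value of the hidden coordinate $i'$ says about $\sigma_i$.

\begin{claim}\label{clm:rem}
$\Rem\le1080\,A\kappa\,W\min\{H,\Lambda\}+2bH$.
\end{claim}

\begin{proof}
The means of $L^j$ under $Q_0^j$ and $Q_1^j$ are $c_j/a_j$ and $d_j/b_j$. Let $\Delta_j:=|\sqrt{d_j/b_j}-\sqrt{c_j/a_j}|$ and $\Delta:=\sum_j\Delta_j$. Lemma~\ref{lem:kappa} and Cauchy--Schwarz give
\begin{equation}\label{eq:delta}
\sum_j\Delta_j^2\le\kappa,\qquad\Delta^2\le3\kappa H .
\end{equation}
Put
\[
\xi:=\sum_j|\ln G_j|,\qquad y:=\sum_j|G_j^{1/2}-1|,\qquad\tilde y:=\sum_j|G_j^{-1/2}-1| .
\]
Since $|e^{x/2}-1|\ge\min\{|x|,1\}/3$, both $y$ and $\tilde y$ are at least $\min\{\xi,1\}/3$. The cutoffs $u'\le Ac_j/a_j$ and $\tilde u'\le Ad_j/b_j$ give
\begin{equation}\label{eq:cut}
u'(G_j^{1/2}-1)^2\le A\Delta_j^2,\qquad u'y^2\le A\Delta^2,\qquad\tilde u'\tilde y^2\le A\Delta^2 .
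\end{equation}
Finally, either $b=4W$ or $a=W\Lambda^2e^{-\Lambda}\le W$. In both cases,
\begin{equation}\label{eq:au}
au\le\min\{a,b\}\le4W .
\end{equation}

We first show that $\Rem\le360AW\Delta^2$.

\emph{Case $\xi\le1$.} We have $u_i/\ell_i=\min\{1/\ell_i,\,1,\,\min_jA\ell_i^j/\ell_i\}$. When $\sigma_{i'}$ changes from $0$ to $1$, each entry changes by a factor in $[e^{-\xi},e^\xi]$. So $\tilde w/w$ lies in this interval, and so does $\tilde w'/w'$. The last term in the bracket of \eqref{eq:cross2} is thus at most $e(e-1)^2\xi^2\le9\xi^2$. Also,
\[
1-G+\sum_j(G_j-1)\le\sum_j(G_j-1-\ln G_j)\le\xi^2 .
\]
By \eqref{eq:cut} and \eqref{eq:au}, $\Rem\le10\,auu'\xi^2\le90\,auu'y^2\le360AW\Delta^2$.

\emph{Case $\xi>1$.} Now $y,\tilde y\ge1/3$. Dropping the negative terms of \eqref{eq:cross1} gives, for any $\xi$,
\begin{equation}\label{eq:drop}
\Cross\le auu'+b\tilde w\tilde u' .
\end{equation}
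Since $\sum_j(G_j-1)\le y^2+2y$, we have
\[
auu'+\Lin\le auu'(1+y)^2\le16\,auu'y^2\le64AW\Delta^2 .
\]
For the other term of \eqref{eq:drop}, we check that $\tilde w\Lambda^2\le36\tilde y^2$. This is clear if $\Lambda\le6\tilde y$. Otherwise $\Lambda>2$, so $a/b=e^{-\Lambda}$. As $1/G\le e^{2\tilde y}$,
\[
\tilde w\le\frac cd=\frac a{bG}\le e^{-\Lambda+2\tilde y}\le e^{-2\Lambda/3},
\]
and $\Lambda^2e^{-2\Lambda/3}\le4\le36\tilde y^2$. Hence $b\tilde w\tilde u'\le36W\tilde u'\tilde y^2\le36AW\Delta^2$, which finishes this case.

By \eqref{eq:delta}, we have shown $\Rem\le1080A\kappa WH$. This proves the claim when $H\le\Lambda$.

Suppose now that $H>\Lambda\ge2$. Then \eqref{eq:drop} gives $\Cross\le2b\le bH$. Expand $G_j-1=(G_j^{1/2}-1)^2+2(G_j^{1/2}-1)$ and apply \eqref{eq:delta}--\eqref{eq:au} to get
\[
\Lin\le4W\big(A\kappa+2\sqrt{3A\kappa H}\big)\le16A\kappa W+4WH\le8A\kappa W\Lambda+bH .
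\]
Adding the two bounds completes the proof.
\end{proof}

\subsection{Averaging over the exposed coordinates}

The next claim is a version of the pinning argument of \cite{Mon08,RT12}. We choose a potential whose decrease has the weight $W$ that Claim~\ref{clm:rem} requires.

\begin{claim}\label{clm:pin}
For every $i$,
\[
\E_\tau\sum_{i'\ne i}\langle W\min\{H,\Lambda\}\rangle_{ii'}\le\frac7{2\gamma}
\qquad\text{and}\qquad
\E_\tau\sum_{i'\ne i}\langle2bH\rangle_{ii'}\le\frac\kappa\gamma .
\]
\end{claim}

\begin{proof}
Let $P_z$ be the law of $(M,\sigma_{-i})$ given $\sigma_i=z$. For a function $\phi$ of two positive variables, homogeneous of degree one, let
\[
\Psi_\phi(\tau):=\E_{\sigma_{-i}}\sum_\omega\phi\big(P_0(\omega\mid\sigma_{-i}),P_1(\omega\mid\sigma_{-i})\big).
\]
This is a polynomial in $\tau$. Raising $\tau$ moves probability from the state $0$ to the state $x$ at rate $\nu(x)$, in each coordinate $i'$. By Bayes' rule, exposing the value $x$ at $i'$ changes $(a,b)$ to $(aQ_0(x),bQ_1(x))/\nu(x)$. By homogeneity,
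\begin{equation}\label{eq:deriv}
\Psi_\phi'(\tau)=\sum_{i'\ne i}\Big\langle\sum_x\phi\big(aQ_0(x),bQ_1(x)\big)-\phi(a,b)\Big\rangle_{ii'} .
\end{equation}

First take $\phi(a,b)=b\ln(b/a)$. Then $\Psi_\phi=\KL(P_1\|P_0)$, which lies in $[0,\kappa]$ by data processing and Lemma~\ref{lem:kappa}. The expression inside the brackets in \eqref{eq:deriv} is $b\sum_j\KL(Q_1^j\|Q_0^j)\ge2bH$. Integrating over $[0,\gamma]$ gives the second bound.

Next take $\phi(a,b)=\int_0^{1/2}a^sb^{1-s}\,ds$. Then $\Psi_\phi\in[0,1/2]$ by H\"older's inequality. The function $s\mapsto\sum_xQ_0^j(x)^sQ_1^j(x)^{1-s}$ is convex, so on $[0,1/2]$ it is at most $1-2s\,h^2(Q_0^j,Q_1^j)$. The product over $j$ is therefore at most $e^{-2sH}$. So the negative of the expression inside the brackets is at least
\[
b\int_0^{1/\Lambda}(a/b)^s(1-e^{-2sH})\,ds
\ \ge\ \frac be\int_0^{1/\Lambda}0.86\,s\min\{H,\Lambda\}\,ds
\ \ge\ \frac17W\min\{H,\Lambda\}.
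\]
Here we used $a/b\ge e^{-\Lambda}$, and $1-e^{-2x}\ge0.86x$ on $[0,1]$. Integrating over $[0,\gamma]$ gives the first bound.
\end{proof}

Claims~\ref{clm:lin}--\ref{clm:pin} together show that
\[
\E_\tau\sum_{i\ne i'}\E[g_ig_{i'}]\le p^2N\Big(4A\kappa+\frac{3780A\kappa+\kappa}\gamma\Big)\le p^2N\cdot\frac{10^5\kappa}{\gamma^3}.
\]
Average Claim~\ref{clm:test} over $\tau$ and apply Claim~\ref{clm:ubar}. Since $p(1+\kappa)\le10^{-6}\gamma^4$,
\[
\frac{\Obs(\pi)}{pN}\ge1-\adv(\eta)-\frac\gamma2-\frac{10^5p(1+\kappa)}{\gamma^3}\ge1-\adv(\eta)-\gamma .
\]
This is the second inequality of Theorem~\ref{thm:var}.

\section{Decomposition of Information Cost}\label{sec:info}

The protocol $\eta$ sends no auxiliary messages, so the usual direct-sum argument \cite{BJKS04} applies. The next claim completes the proof of Theorem~\ref{thm:var}.

\begin{claim}\label{clm:info}
$\IC_\nu(\eta)\le\IC(\pi)/((1-2\gamma)N)$.
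\end{claim}

\begin{proof}
Fix $\tau$. Given $R$, the variables $\sigma\to X\to M$ form a Markov chain. The coordinates are independent given $\sigma$. Hence
\[
\IC(\pi)\ge I(M:X\mid\sigma,R)\ge\sum_iI(M:X_i\mid\sigma,R)\ge p_0\sum_iI(M:X_i\mid\sigma_{-i},R,\sigma_i=0).
\]
The last sum averages over $\tau$ to $N\cdot\IC_\nu(\eta)$, and $p_0\ge1-2\gamma$.
\end{proof}

For the applications we also need a single-copy lower bound. It is the argument of Jayram \cite{Jay09} and Braverman et al.\ \cite{BGM16}, stated with our parameters.

\begin{lemma}\label{lem:single}
Every protocol $\eta$ on one coordinate satisfies
\[
\adv(\eta)^2\le6\sum_j\kappa_j\,I_\nu(M:X^j\mid R)\le6\,\IC_\nu(\eta)\cdot\max_j\kappa_j .
\]
\end{lemma}

\begin{proof}
The second inequality follows from the independence of the inputs. For the first, we may fix $R$ by Jensen's inequality. By adding silent players we may assume that $k$ is a power of two.

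Take all expectations under $\nu$, and let $\ell^j=\E[L^j(X^j)\mid M]$. If the players in a set $T$ switch from $\nu^j$ to $\mu^j$, the likelihood ratio of $M$ is $\prod_{j\in T}\ell^j$. Put $y_T=1-\prod_{j\in T}\sqrt{\ell^j}$. Then $D_T:=\E[y_T]$ is the resulting squared Hellinger distance. We have $\E[y_T^2]=2D_T$, and $\E[y_Ty_{T'}]=D_T+D_{T'}-D_{T\cup T'}$ for disjoint $T,T'$.

For a partition of $[k]$ into $v$ blocks, $\E[(\sum_Ty_T)^2]\ge0$ therefore reads $\sum_{T\ne T'}D_{T\cup T'}\le2v\sum_TD_T$. So merging the blocks along some perfect matching multiplies $\sum_TD_T$ by at most $v/(v-1)$. Start from singletons and merge repeatedly. As $\prod_{l\ge1}(1-2^{-l})^{-1}<4$, we get $D_{[k]}\le4\sum_jD_{\{j\}}$.

Now apply Lemma~\ref{lem:kappa} to the prior and posterior of $X^j$, together with $2h^2\le\KL$. This gives $D_{\{j\}}=\frac12\E[(\sqrt{\ell^j}-1)^2]\le\frac34\kappa_jI_\nu(M:X^j)$. Finally, $\adv(\eta)^2\le2D_{[k]}$.
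\end{proof}

\section{Lower Bound Applications}

\subsection{Disjointness}

\begin{proof}[Proof of Corollary~\ref{cor:disj}]
Two players can find the intersection of two sets of size at most $T$ with $O(T)$ bits and public coins \cite{BCK14}. By the promise, the intersection of the first two players' inputs determines all $n$ values. This gives the upper bound.

For the lower bound, reduce the error to $0.001$ by repetition. Let $\alpha=t/(2m)$, let $\nu^j$ be $\mathrm{Bernoulli}(\alpha)$, and let $\mu^j$ be the point mass at $1$. The $m$ bits that player $j$ holds in a group describe that player's set. We have $\kappa_j=1/\alpha$ and $\kappa=2km/t$, so the hypothesis of Theorem~\ref{thm:main} holds when $C$ is large.

The probability that some unplanted element lies in two sets is at most $nmk^2\alpha^2\le1/C$. Each player holds at most $nt/2+n$ elements in expectation. By the Chernoff bound, some player holds more than $nt$ with probability at most $ke^{-\Omega(nt)}$. Outside these two events the instances are valid, and each has the same value as $\OR_m$ of its labels.

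The protocol thus computes $\GapMAJ_n\circ\OR_m^n$ with probability $0.99$. Theorem~\ref{thm:main} and Lemma~\ref{lem:single} give $\IC(\pi)=\Omega(nm\alpha)=\Omega(nt)$.
\end{proof}

\subsection{Frequency moments in random order}

Here we use the fact that $\eta$ only runs $\pi$. If $\pi$ simulates a streaming algorithm, then so does $\eta$, and we can analyze $\eta$ with a finer division of the stream. That division adapts the interval systems of Lovett and Zhang \cite{LZ23}.

\begin{proof}[Proof of Corollary~\ref{cor:stream}]
Constants may depend on $q$ and $c$. We make the algorithm's coins public. We may also supply it with the stream length and the current position, using $r+1$ passes and $s'=s+O(\log N)$ bits. Choose a small constant $c_0$ and a large constant $C_1$, and set
\[
\lambda=c_0\varepsilon^{-2},\qquad K=(N/\lambda)^{1/q},\qquad p=K^{-q},\qquad k=\lceil C_1K^{1+1/c}\rceil .
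\]
By taking $C$ large, we make $\lambda$ and $K$ as large as needed.

\emph{The stream.} A \emph{light} item arrives as a Poisson process of rate $1$ on $[0,1]$, and a \emph{heavy} item as one of rate $K$. Divide $[0,1]$ into $k$ equal segments, one for each player. A heavy item is \emph{regular} if it arrives at most $c$ times in each segment. It is irregular with probability $\zeta\le k(K/k)^{c+1}\le1/C_1$.

Let $\nu^j$ be the law of $\min\{\mathrm{Poisson}(1/k),c+1\}$. Let $\mu^j$ be $\mathrm{Poisson}(K/k)$ conditioned on being at most $c$. From these symbols the players privately sample arrival times, so that $\nu$ produces a light item and $\mu$ a regular heavy item. Since $L^j\le2K^c$, we have $p(1+\kappa)=O(K^{c+1+1/c-q})$. So Theorem~\ref{thm:var} applies with $\gamma=0.01$.

The players also use public coins to overwrite each item, with probability $\rho$, by an irregular heavy item. We choose $\rho$ so that $\rho/((1-\rho)p)=\zeta/(1-\zeta)$; in particular $\rho\le2\zeta p$. Each item is now, independently, either light or an unconditioned heavy item. Given the frequencies, all arrival times are independent and uniform, so the order is uniformly random. The stream has length $O(N)$ with probability $0.999$. The protocol $\pi$ runs the algorithm and writes its memory at the end of every segment.

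\emph{The protocol estimates $S$.} Let $D=(1+o(1))K^q$ be the difference between the means of $f_i^q$ for a heavy and a light item. The two variances are $O(K^{2q-1})$ and $O(1)$. Summing over items, including the overwritten ones, gives
\[
\Var[F_q-DS]=O\big(N+\lambda K^{2q-1}+\zeta\lambda K^{2q}\big)=O(1/K+\zeta)\cdot\lambda D^2 .
\]
Also $\varepsilon\,\E[F_q]=O(\sqrt{c_0\lambda}\,D)$. Let $\widehat F$ be the algorithm's output. By the inequalities of Chebyshev and Markov, $\widehat S:=\lambda+(\widehat F-\E[F_q])/D$ is within $0.01\sqrt\lambda$ of $S$ with probability $0.98$. By Lemma~\ref{lem:lowvar} and Section~\ref{sec:var}, the protocol $\eta$ of Figure~\ref{fig:eta} has
\begin{equation}\label{eq:adv}
\adv(\eta)\ge0.12 .
\end{equation}

\emph{Isolating the arrivals of one item.} We now bound $\adv(\eta)$ from above. An overwritten item contributes no advantage, so assume that the embedded item $i$ is not overwritten. Within total variation $\zeta$, a regular heavy item is a light item together with an independent Poisson process of rate $K-1$.

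For each of these extra points, take the largest dyadic subinterval of its segment that contains it and no other extra point. These intervals form a disjoint family $\mathcal J$. Moving the points within their intervals does not change $\mathcal J$, so given $\mathcal J$ they are independent and uniform in their intervals. The light part meets $\bigcup\mathcal J$ with probability at most $K/k$. At this further cost, we may assume that the planted item is light outside $\bigcup\mathcal J$ and has exactly one uniform arrival in each $J\in\mathcal J$.

For $l\ge1$, the expected number of intervals of length at most $2^{-l}/k$ is at most $2K^22^{-l}/k$. Indeed, such an interval requires a second point in its ancestor of length $2^{1-l}/k$. So with probability $0.995$ only levels $l=O(\log K)$ occur. These levels contribute $O(Kk+K^2\log K)=O(Kk)$ to the expectation of $\sum_J1/|J|$. Hence, with probability $0.99$,
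\begin{equation}\label{eq:J}
\sum_{J\in\mathcal J}\frac1{|J|}=O(Kk).
\end{equation}

\emph{A finer protocol.} Fix $\mathcal J$ satisfying \eqref{eq:J}. Cut the segments at the endpoints of its intervals, and treat each piece as a player who writes the memory once per pass. Call an item \emph{free} if it is hidden and not overwritten. Reveal the arrival times of all items other than $i$ that are not free. These changes only enlarge the observer's view.

Consider first the experiment in which $i$ is generated and revealed like every other item. Given the revealed data, the free items are independent Poisson processes, so the new players have independent inputs. Player $J$ writes $(r+1)s'$ bits, and this bounds the information that the transcript carries about that player's input. Each item is free with probability at least $1/2$. As in Claim~\ref{clm:info}, conditioned on $i$ being free, the information about the arrivals of $i$ in $J$ is at most $2(r+1)s'/N$ on average over $i$.

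Apply Lemma~\ref{lem:single} to the finer protocol. Each player's input is the number of arrivals of $i$ in that piece, capped at $2$. For $J\in\mathcal J$ the planted value is $1$, so $\kappa_J=e^{|J|}/|J|\le3/|J|$. For the other pieces the two distributions agree, so their parameter is $0$. Averaging over $\mathcal J$ gives
\[
\adv(\eta)\le\zeta+\frac Kk+0.01+O\Big(\sqrt{Kk\,rs'/N}\Big).
\]
Together with \eqref{eq:adv}, this yields $rs'=\Omega(N/K^{2+1/c})$. Since $K^q=\varepsilon^2N/c_0$, the corollary follows.
\end{proof}

\section{Discussion}

\paragraph{Comparison with \cite{SY26,Saw26}.} We take from these works the use of the observer's variance, and the plan of decomposing variance and information along one embedding. The proofs differ in two ways.
\begin{enumerate}
\item They remove the dependence between coordinates by having Alice send conditional means. We send nothing extra and bound the dependence directly, which is why there is no additive loss. The test variable is a weighted innovation in the sense of point-process theory, and \eqref{eq:cross2} is a discrete form of the second-moment formula for such innovations \cite{BMP08}. The new steps are Claims~\ref{clm:lin}--\ref{clm:pin}.
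\item Their additive loss accounts for sums that the players can add up locally. Our sparsity condition plays the same role. For the disjointness distributions with $\alpha\le1/2$, let each player announce how many ones they hold. This costs $O(k\log N)$ bits, and an affine function of the total estimates $S$ with mean-square error at most $2N/\kappa$. If $p\kappa\ge10$, then $\Obs(\pi)\le pN/5$ while $\IC(\pi)/N\to0$. By Lemma~\ref{lem:single}, the conclusion of Theorem~\ref{thm:var} then fails for large $N$.
\end{enumerate}

\paragraph{What remains open.} Corollary~\ref{cor:stream} leaves a gap between the exponents $2+1/c$ and $2$, and it says nothing for $q\le3$. The gap arises because the segments must be short enough to contain at most $c$ copies of a heavy item. We also do not know whether Theorem~\ref{thm:var} extends to correlated planted distributions $\mu$ under a comparable sparsity condition.

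\paragraph{AI usage.} This paper, including its proofs, was produced by an AI system.

\end{document}
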